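# The Stability Threshold of the Straggler-Agnostic Distributed Primal-Dual Algorithm with Top-k Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ACPD algorithm of Huo and Huang modifies CoCoA+ in two ways. The server waits for only $B$ of the $K$ workers, with a full synchronization every $T$ rounds, and each worker sends only the largest $\rho d$ entries of its update. We study the version of ACPD that they analyze, with exact local solvers and any step size $\gamma\in(0,1]$. We ask which values of the subproblem parameter $\sigma'$ give convergence for all data and all $\rho$. Without stragglers, the threshold is exactly $(2K-\gamma)/(2-\gamma)$. With $K-B$ persistent stragglers, it is $(\sqrt{B(K-B)T}+\Theta(K))/(2-\gamma)$. The lower bounds come from ridge regression problems, with small $\rho$, on which the iterates diverge exponentially. They show that the published choice $\sigma'=\gamma B$ is unsafe for every $\gamma$, $B$, $T$ and $K\ge2$. The upper bounds give linear convergence for smooth convex losses. Finally, we determine the best worst-case number of synchronizations over all safe parameter choices, up to a constant factor.

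## I. Introduction

The running time of a distributed method depends on the number of rounds, the size of the messages, and the time spent waiting for slow workers. CoCoA [2] and CoCoA+ [3] reduce the number of rounds by solving local dual subproblems. With step size $\gamma$ and $K$ workers, CoCoA+ converges on all data when its subproblem parameter is $\sigma'=\gamma K$. For $\gamma=1$ it needs $O(\kappa\log\frac1\varepsilon)$ rounds, where $\kappa\ge1$ is the condition number.

Huo and Huang [1] address the other two costs. Their algorithm, ACPD, proceeds once $B$ workers have reported, and it filters each message down to its $\rho d$ largest entries. They set $\sigma'=\gamma B$ and state a linear rate that does not depend on $\rho$.

In this paper, we determine how much of this guarantee can be obtained by any choice of $\gamma$ and $\sigma'$. We call a choice *safe* if the method converges for all data and all $\rho$. Our results concern the version of ACPD analyzed in [1], with exact local solvers. They are not lower bounds for arbitrary protocols. Table I gives a comparison, and the contributions are as follows.

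- We prove linear convergence above an explicit value of $\sigma'$ that does not depend on $\rho$ (Section IV).
- We construct divergent ridge regression problems below a second explicit value (Section V-A). The two values coincide without stragglers, and they differ by at most $K$ with persistent stragglers (Section V-B).
- We show that small steps do not remove the instability. If a fixed schedule lets worker $k$ report $q_k$ times per synchronization, then as $\gamma\to0$ the threshold tends to
$$\tfrac12\Big(K+\sqrt{\textstyle\sum_k q_k\sum_k 1/q_k}\Big).$$
- For $B<K$, we prove that the best safe choice needs $\Theta(\Gamma\kappa\rho^{-1}\log\frac1\varepsilon)$ full synchronizations in the worst case, where $\Gamma=1+\sqrt{B(K-B)(T-1)}/K$ (Section V-C).

**Table I.** Worst-case number of full synchronizations, for $\kappa\ge1$, $B<K$ and small $\varepsilon$.

| Algorithm | $\sigma'$ | Entries per upload | Synchronizations |
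|---|---|---|---|
| CoCoA+ [3] | $K$ | $d$ | $O(\kappa\log\frac1\varepsilon)$ |
| ACPD, as stated in [1] | $\gamma B$ | $\rho d$ | $O(\kappa\log\frac1\varepsilon)$ |
| ACPD, Theorem 2 | $\gamma B$ | $\rho d$ | diverges for small $\rho$ |
| Best safe choice, Corollary 2 | $\Theta(K\Gamma)$ | $\rho d$ | $\Theta(\Gamma\kappa\rho^{-1}\log\frac1\varepsilon)$ |

## II. Related Work

### A. Distributed Primal-Dual Algorithms

As in [1]–[4], the primal and dual objectives are
$$P(w)=\frac1n\sum_{i=1}^n\phi_i(x_i^Tw)+\frac\lambda2\|w\|^2,\qquad D(\alpha)=-\frac1n\sum_{i=1}^n\phi_i^*(-\alpha_i)-\frac\lambda2\|w(\alpha)\|^2 .$$
Here $A=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ and $w(\alpha)=A\alpha/(\lambda n)$. We write $w^*$ for the primal minimizer and $D^*$ for the optimal value. Each of $K\ge2$ workers holds a set $P_k$ of $n/K$ samples, with data matrix $A_{[k]}$ and dual variables $\alpha_{[k]}$. Given a model $w$, worker $k$ of CoCoA+ maximizes
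$$-\frac1n\sum_{i\in P_k}\phi_i^*(-\alpha_i-\Delta\alpha_i)-\frac1nw^TA_{[k]}\Delta\alpha_{[k]}-\frac{\lambda\sigma'}2\Big\|\frac{A_{[k]}\Delta\alpha_{[k]}}{\lambda n}\Big\|^2. \tag{1}$$

### B. Sparse and Asynchronous Communication

The closest negative result is due to Beznosikov et al. [5]. They show that distributed gradient descent with Top-1 messages can diverge for every step size. Error feedback restores convergence, both for SDCA [6] and for primal methods [7], and tight analyses of primal error feedback appear in [8]. These guarantees use only the contraction property of the compressor, and their step sizes depend on $\rho$. Our upper bound uses an inequality specific to Top-k, and its parameters do not depend on $\rho$.

Square roots of the maximum delay occur in step size conditions for asynchronous SGD [9]. The term $\sqrt T$ found here comes from unequal reporting frequencies, and it persists as $\gamma\to0$.

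We use three known ideas. Selecting the largest entries of a proximal step is the GS-r rule of [10], which is studied there for separable regularizers. Our potential function is the forward-backward envelope of Patrinos and Bemporad [11]. Our examples use the classical fact that the Hilbert transform of a jump has a logarithmic peak [12]. Oswald [13] used a related effect to obtain slow instances for SOR.

## III. Straggler-Agnostic Primal-Dual Algorithm with Top-k Messages

We recall ACPD, treating $\gamma\in(0,1]$ and $\sigma'>0$ as free parameters. We write $\eta=1/\sigma'$. The algorithm starts from $\alpha=0$ and $w=0$.

### A. Server

An outer iteration has $T$ rounds. The server hears from $B$ workers in each of the first $T-1$ rounds, and from all $K$ workers in the last. After each round, it adds $\gamma$ times the received messages to $w$, and the senders read the new $w$. We write $w^l$ for the model after $l$ outer iterations.

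A *schedule* lists the senders in each round of an outer iteration. It has *persistent stragglers* if the same $B$ workers send in the first $T-1$ rounds.

Let $U$ be the set of updates (messages) in an outer iteration. Let $U_k$ be those of worker $k$, let $q_k=|U_k|$, and let $k(a)$ be the sender of $a\in U$. Let $I(a)$ be the set of updates by other workers that are applied after the read for $a$ and no later than the round of $a$. For each $k$, the sets $\{a\}\cup I(a)$ with $a\in U_k$ partition $U$.

### B. Worker

The worker solves (1) at the model it last read and forms $\Delta=A_{[k]}\Delta\alpha_{[k]}/(\lambda n)$. It sends $\mathcal F(\Delta)$, which keeps the $s=\rho d$ entries of largest magnitude. Ties are broken arbitrarily, so that only $s$ entries are kept. Lines 5 and 10–12 of Algorithm 2 in [1] then adjust $\alpha_{[k]}$ so that $v_k=A_{[k]}\alpha_{[k]}/(\lambda n)$ increases by exactly $\gamma\mathcal F(\Delta)$. We record this change when the server applies it, so that $w=\sum_kv_k$.

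Define
$$g_k(y)=\min\Big\{\frac1{\lambda n}\sum_{i\in P_k}\phi_i^*(-\alpha_i)\;:\;\frac{A_{[k]}\alpha_{[k]}}{\lambda n}=y\Big\}.$$
Maximizing (1) amounts to minimizing $g_k(y)+\langle w,y-v_k\rangle+\frac{\sigma'}2\|y-v_k\|^2$ over $y=v_k+\Delta$. An update is therefore
$$\Delta=\operatorname{prox}_{\eta g_k}(v_k-\eta w)-v_k,\qquad v_k\leftarrow v_k+\gamma\mathcal F(\Delta). \tag{2}$$

## IV. Convergence Analysis

The following assumptions hold throughout, including in all our examples.

**Assumption 1.** Each $\phi_i$ is convex, non-negative and $\frac1\mu$-smooth, with $\phi_i(0)\le1$. Also $\|x_i\|\le1$. We write $\kappa=1/(\lambda\mu)$.

**Assumption 2.** Subproblem (1) is solved exactly. The range of each $A_{[k]}$ is spanned by coordinate vectors.

The range condition ensures that the adjustment of $\alpha_{[k]}$, which [1] writes with $A_{[k]}^{-1}$, is always possible.

The function $g_k$ is the conjugate of the $(\kappa/K)$-smooth function $w\mapsto\frac1{\lambda n}\sum_{i\in P_k}\phi_i(-x_i^Tw)$. Hence
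$$F(v)=\sum_kg_k(v_k)+\tfrac12\Big\|\sum_kv_k\Big\|^2$$
is $(K/\kappa)$-strongly convex. Its minimum is $F^*=-D^*/\lambda$.

For a schedule and $\tau\in\mathbb R^U$, define
$$\mathcal E(\tau)=\sum_{a\in U}\sum_{b\in I(a)}\tau_a\tau_b,\qquad \nu=\max_{\tau\ne0}\frac{\mathcal E(\tau)}{\|\tau\|^2}.$$
Let $\nu_0$ be the same maximum over vectors that take a constant value $\tau_k$ on each $U_k$. For these vectors,
$$\mathcal E(\tau)=\sum_k\tau_k\sum_{j\ne k}q_j\tau_j=\Big(\sum_k\tau_k\Big)\Big(\sum_kq_k\tau_k\Big)-\|\tau\|^2.$$
The maximum of $\langle u,x\rangle\langle u',x\rangle/\|x\|^2$ is $\frac12(\langle u,u'\rangle+\|u\|\|u'\|)$, attained at $x=u/\|u\|+u'/\|u'\|$. Taking $x_k=\sqrt{q_k}\,\tau_k$ shows that
$$\nu_0=\tfrac12\Big(K+\sqrt{\textstyle\sum_kq_k\sum_k1/q_k}\Big)-1\ \ge\ K-1, \tag{3}$$
and that $\nu_0$ is attained with all $\tau_k>0$. Our two values of $\sigma'$ are
$$\underline\sigma=1+\frac{2\nu_0}{2-\gamma},\qquad \overline\sigma=1+\frac{2\nu}{2-\gamma},$$
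and they satisfy $K<\underline\sigma\le\overline\sigma$.

A filtered step can decrease $D$, so we measure progress by the envelope
$$\varphi(v)=\frac\eta2\|w\|^2+\sum_k\psi_k(v_k,w),$$
$$\psi_k(v_k,w)=\min_y\Big\{\eta g_k(y)+\eta\langle w,y-v_k\rangle+\tfrac12\|y-v_k\|^2\Big\}.$$
All lemmas are proved in the Appendix.

**Lemma 1.** Let $\Delta_a$ be the vector (2) for update $a$, and let $\tau_a=\|\mathcal F(\Delta_a)\|$. Over one outer iteration, $\varphi$ decreases by at least
$$\gamma\big[(1-\eta)(1-\tfrac\gamma2)\|\tau\|^2-\eta\,\mathcal E(\tau)\big].$$

For general losses, the adjusted $\alpha$ may leave the domain of $\phi_i^*$. We therefore use as output the unfiltered local solutions $\hat\alpha^l=\alpha+\Delta\alpha$ computed at $w^l$.

**Theorem 1.** Suppose that $\sigma'>\overline\sigma$, where $\overline\sigma$ is the largest value over the schedules that occur. Then for every $\rho$,
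$$D^*-D(\hat\alpha^l)\le(1-\theta)^l\,(D^*-D(0)),\qquad \theta=\frac{\gamma(2-\gamma)\,\rho\,(1-\overline\sigma/\sigma')}{1+\sigma'\kappa/K}.$$
The duality gap of $\hat\alpha^l$ is at most $\kappa+2$ times this bound, and $w^l\to w^*$ linearly.

*Proof.* At the start of an outer iteration, all workers read the same $w$. Let $y_k=v_k+\Delta_k$ be their local solutions, and write $\|\Delta\|^2=\sum_k\|\Delta_k\|^2$. Expanding $\|w+\sum_k\Delta_k\|^2$ gives
$$\varphi(v)=\eta F(y)+\tfrac12\|\Delta\|^2-\tfrac\eta2\Big\|\sum_k\Delta_k\Big\|^2\ \ge\ \eta F(y)+\tfrac{1-\eta K}2\|\Delta\|^2. \tag{4}$$
By optimality of $y_k$, the vector with blocks $\sum_j\Delta_j-\sigma'\Delta_k$ lies in $\partial F(y)$. Its norm is at most $\sigma'\|\Delta\|$, since $\sigma'>K$. Strong convexity and the equality in (4) give
$$\varphi(v)-\eta F^*\le\tfrac12(1+\sigma'\kappa/K)\|\Delta\|^2.$$
By Lemma 1, $\varphi$ decreases by at least $\gamma(1-\frac\gamma2)(1-\overline\sigma/\sigma')\|\tau\|^2$. The first update of each worker already gives $\|\tau\|^2\ge\rho\|\Delta\|^2$. So $\varphi-\eta F^*$ contracts by the factor $1-\theta$.

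Now $\varphi(0)\le\eta F(0)\le-\eta D(0)/\lambda$ and $D(\hat\alpha^l)=-\lambda F(y)$. The dual bound follows from (4), which also shows that $\Delta\to0$ linearly. The remaining claims follow from three facts:

- $\frac\lambda2\|w(\hat\alpha^l)-w^*\|^2\le D^*-D(\hat\alpha^l)$;
- $P$ is $\lambda(1+\kappa)$-smooth;
- $w^l=w(\hat\alpha^l)-\sum_k\Delta_k$. ∎

## V. Lower Bounds

### A. Divergence

We first reduce the choice of data to the choice of matrices.

**Lemma 2.** Let $M_1,\dots,M_K$ be symmetric $d\times d$ matrices with $0\prec M_k\prec I$, and let $v_1^0,\dots,v_K^0\in\mathbb R^d$. There is a ridge regression problem, with every $A_{[k]}$ square and invertible, whose errors $v_k-v_k^*$ start at a common positive multiple of $v_k^0$. In these error variables, (2) becomes
$$\Delta=M_k(v_k-\eta w)-v_k,\qquad v_k\leftarrow v_k+\gamma\mathcal F(\Delta). \tag{5}$$

We look for a growing wave of updates that travels around a ring of $N$ cells. Let $S$ be the signed shift on $\mathbb R^N$, with $Se_m=e_{m+1}$ for $0\le m<N-1$ and $Se_{N-1}=-e_0$. We work in
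$$\mathcal X=(\mathbb R^N\otimes\mathbb R^U)\oplus\mathbb R^N .$$
We call the summands the *main* and *auxiliary* parts, and a prime on a vector denotes its auxiliary part. The shift $S$ acts on every copy of $\mathbb R^N$. Let $f_a$ be the standard basis of $\mathbb R^U$, and let $E_a=e_0\otimes f_a$.

**Lemma 3.** Fix a schedule, $\gamma\in(0,1]$ and $0<\sigma'<\underline\sigma$. There exist $N$, a number $\xi>1$, symmetric operators $0\prec M_k\prec I$ on $\mathcal X$ that commute with $S$, and vectors $t_a=\tau_aE_a\oplus t_a'$ with $\tau_a>0$, with the following property.

Start from $v_k^0=\gamma(\xi S-I)^{-1}\sum_{a\in U_k}t_a$, and let each update $a$ add $\gamma t_a$. For $a\in U_k$, let $v_a$ and $z_a$ be the values of $v_k$ and $v_k-\eta w$ at the read for $a$. Then $\Delta_a=M_kz_a-v_a$ satisfies:

1. its auxiliary part is $t_a'$;
2. its entry at $E_a$ is $\tau_a$;
3. its other main entries have magnitude strictly less than $\tau_a$.

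The idea is that each worker sees a jump at the front of the wave. A Hilbert transform of small operator norm turns the jump into a peak, and the filter selects that peak. Symmetry of $M_k$ imposes one constraint on each worker's peak. The auxiliary part merges these $K$ constraints into one, which can be met when $\sigma'<\underline\sigma$.

**Theorem 2.** Fix a schedule that is repeated in every outer iteration, $\gamma\in(0,1]$ and $0<\sigma'<\underline\sigma$. There are $s_0$, $\rho_0>0$ and $\xi>1$ such that, whenever $\rho\le\rho_0$ and $\rho d\ge s_0$, some ridge regression problem in $\mathbb R^d$ has $w^*\ne0$ and
$$\|w^l-w^*\|=\xi^l\|w^*\|\quad\text{for all }l .$$
In particular, the primal error, the dual error and the duality gap grow exponentially.

*Proof.* Take the objects of Lemma 3, and let $m_a\le N$ be the number of nonzero entries of $t_a'$. For $s>N$, replace each main coordinate $e_m\otimes f_a$ by a block of $s-m_a$ coordinates, each carrying $1/\sqrt{s-m_a}$ times its value. Keep the auxiliary coordinates. This embeds $\mathcal X$ isometrically in $\mathbb R^d$ whenever $\rho\le\rho_0:=1/(N(|U|+1))$. Extend $M_k$ by $\frac12I$ on the orthogonal complement.

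As $s\to\infty$, the ratios of the block sizes tend to 1 and all main entries tend to 0. By property 3, for large $s$ the $s$ largest entries of $\Delta_a$ are its $m_a$ nonzero auxiliary entries and the block of $E_a$, with no tie at the cutoff. Properties 1 and 2 then give $\mathcal F(\Delta_a)=t_a$.

So iteration (5) makes exactly the prescribed updates, and it ends the outer iteration at $v_k^0+\gamma\sum_{a\in U_k}t_a=\xi Sv_k^0$. The map $S$ acts as a signed permutation of coordinates and commutes with $M_k$, and the filter is homogeneous. By induction, the state after $l$ outer iterations is $(\xi S)^lv_k^0$. Since $\sum_kv_k^0\ne0$, Lemma 2 gives the formula for $\|w^l-w^*\|$. The primal and dual errors are each at least $\frac\lambda2\|w^l-w^*\|^2$. ∎

**Remark 1.** Since $\gamma B\le K<\underline\sigma$, Theorem 2 applies to every parameter choice in [1]. For $T=1$ and $B=K$, Theorems 1 and 2 of [1] place no smallness condition on $\gamma$, so they fail for exact local solvers. The analysis there applies the local accuracy assumption to the filtered step, whereas the solver guarantees it only before filtering.

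**Remark 2.** Our construction needs $\log N$ to be large, so $\rho_0$ can be very small. Far below the threshold, a small example in the style of [5] suffices. Take $K=d=3$, $s=T=1$, $\eta>38$ and $v_k^0=e_k$. Put $z=e_k-\eta\mathbf 1$ and $y=8e_k-3\cdot\mathbf 1$, so that $\langle y,z\rangle=5+\eta>43=\|y\|^2$. For small $\epsilon>0$,
$$M_k=\frac{yy^T}{\langle y,z\rangle}+\epsilon\Big(I-\frac{zz^T}{\|z\|^2}\Big)$$
satisfies $0\prec M_k\prec I$ and $M_kz=y$. Then $\mathcal F(\Delta)=4e_k$, and the error grows by the factor $1+4\gamma$ in every round.

**Remark 3.** The experiments in [1] use a variant that stores the unsent entries in a buffer. For $\gamma=\sigma'=1$, the local solution depends only on what the other workers have sent. Before filtering, the buffer equals that solution minus the worker's own sent total. The variant then coincides with (2), and Theorem 2 applies to it. We do not analyze it for other parameters.

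### B. The Threshold

For a repeated schedule and a given $\gamma$, let $\sigma^*$ be the infimum of those $\sigma'$ for which $w^l\to w^*$ on all problems, for all $d$ and $\rho$. Theorems 1 and 2 give $\underline\sigma\le\sigma^*\le\overline\sigma$.

**Corollary 1.**

(a) If $T=1$ or $B=K$, then $\sigma^*=\dfrac{2K-\gamma}{2-\gamma}$.

(b) With persistent stragglers, $\sigma^*=\dfrac{\sqrt{B(K-B)T}+cK-\gamma}{2-\gamma}$ for some $c\in[1,2]$.

(c) For every fixed schedule, $\displaystyle\lim_{\gamma\to0}\sigma^*=\tfrac12\Big(K+\sqrt{\textstyle\sum_kq_k\sum_k1/q_k}\Big)$.

*Proof.* Pairs of updates in the same round contribute at most $(K-1)\|\tau\|^2$ to $\mathcal E(\tau)$. In case (a) there are no other pairs, so $\nu=\nu_0=K-1$.

In case (b), the other pairs contribute a product of two sums of entries of $\tau$. One is over the $K-B$ straggler updates, and the other is over the $B(T-1)$ updates before the last round. Hence $\nu\le K-1+\frac12\sqrt{B(K-B)T}$. The lower bound follows from (3), because $\sum_kq_k\ge BT$ and $\sum_k1/q_k\ge K-B$.

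For (c), note that $\underline\sigma\ge1+\nu_0$ for all $\gamma$. Now fix $\sigma'>1+\nu_0$. The proximal map is nonexpansive and $\|\mathcal F(\cdot)\|$ is 1-Lipschitz. So two updates $a,b$ of the same worker in one outer iteration satisfy
$$|\tau_a-\tau_b|\le\|\Delta_a-\Delta_b\|\le3\gamma\|\tau\|_1 .$$
Thus $\tau$ is within $O(\gamma)\|\tau\|$ of a vector that is constant on each $U_k$. It follows that $\mathcal E(\tau)\le(\nu_0+O(\gamma))\|\tau\|^2$, with a constant depending only on the schedule. The proof of Theorem 1 applies with this bound in place of $\nu$, and gives convergence for all small $\gamma$. ∎

### C. Number of Synchronizations

**Theorem 3.** Let $\sigma'\ge1$, and suppose that worker 1 reports only in the last round of each outer iteration. For all $\gamma\in(0,1]$, $\kappa$, $d$ and $\rho$, there is a ridge regression problem with $D(0)<D^*$ and
$$\frac{D^*-D(\hat\alpha^l)}{D^*-D(0)}\ \ge\ \frac12\exp\Big(-\frac{16K}{\sigma'\kappa}(1+\gamma\rho l)\Big).$$
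The same bound holds for the dual iterate $\alpha^l$ itself.

*Proof.* Put $c=2K/\kappa$, $p=1/(1+\eta c)$ and $M_1=M_2=p\mathbf 1\mathbf 1^T/d+\epsilon I$. Give workers 1 and 2 the data from the proof of Lemma 2, with $\lambda=1/\kappa$ and $G=\sigma'(M_1^{-1}-I)$. Give the other workers zero samples and labels. The squared sample norms are $\lambda K\operatorname{tr}G^{-1}$, which tends to $\frac12$ as $\epsilon\to0$. So Assumption 1 holds for small $\epsilon$.

Let $u_1=v_1-v_1^*$ and $u_2=v_2^*-v_2$. Up to scaling, start from $u_1=u_2=\mathbf 1$. An update of worker $k$ moves at most $s$ entries of $u_k$ a fraction $\gamma$ of the way to the target
$$y_k=M_k\big((1-\eta)u_k+\eta u_{3-k}\big).$$
All entries stay non-negative.

Let $\delta=\gamma\rho$ and $\ell_l=p^{2+4\delta l}$. We prove by induction that, at all reads for outer iteration $l$, the mean of $u_1$ is at least $\ell_l$ and every entry of $u_2$ is at least $\ell_l/(1+c)$. Under these bounds, entrywise,
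$$y_2\ge p\ell_l\Big(\frac{1-\eta}{1+c}+\eta\Big)=\frac{\ell_l}{1+c},\qquad y_1\ge p\ell_l\Big(1-\frac{\eta c}{1+c}\Big)\ge p^2\ell_l .$$
The first inequality preserves the bound on $u_2$.

After $l$ outer iterations, the mean of $u_1$ is a convex combination of the initial value 1 and entries of earlier targets. The target of each iteration $j<l$ has total weight at most $\delta$. Assign it the age $l-j$, and assign the initial value the age $l+1/\delta$. A value of age $t$ is then at least $p^{4+4\delta(l-t)}$. Ages up to $t$ have total weight at most $\delta t$, so the mean age is at least $1/(2\delta)$. By Jensen's inequality, the mean of $u_1$ is at least $p^{2+4\delta l}=\ell_l$. This completes the induction.

Finally, $D^*-D(\alpha)=\frac\lambda2(u_1^TGu_1+u_2^TGu_2+\|u_1-u_2\|^2)$, and the same formula with $y_k$ in place of $u_k$ holds for $\hat\alpha$. Since $\mathbf 1$ is an eigenvector of $G$, both error ratios are at least $\frac12(p^2\ell_l)^2$. The bound $p\ge e^{-\eta c}$ finishes the proof. ∎

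**Corollary 2.** Let $B<K$, $\kappa\ge1$ and $\Gamma=1+\sqrt{B(K-B)(T-1)}/K$. Consider the number of outer iterations needed to reduce the dual error by a factor $\varepsilon$.

(a) With $\gamma=1$ and $\sigma'=4K\Gamma$, it is at most $\lceil10\,\Gamma\kappa\rho^{-1}\log\frac1\varepsilon\rceil$ under any sequence of schedules.

(b) Suppose that $(\gamma,\sigma')$ gives convergence for all data and all $\rho$ under persistent stragglers. Then for every $d$ and $\rho$, some problem needs at least $\rho^{-1}\big(\frac{\Gamma\kappa}{32}\log\frac1{2\varepsilon}-1\big)$ outer iterations.

*Proof.* Consider the pairs $b\in I(a)$ in which $b$ belongs to an earlier round than $a$. Each $a$ occurs in at most $B(T-1)$ such pairs, and each $b$ in at most $K-B$. The Cauchy–Schwarz inequality gives $\nu\le K-1+\sqrt{B(K-B)(T-1)}$. Hence $\overline\sigma\le2K\Gamma$, and Theorem 1 gives (a).

For (b), Theorem 2 and (3) force $\sigma'\ge1+\nu_0\ge K\Gamma/2$. Apply Theorem 3 with a straggler as worker 1. ∎

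## VI. Conclusion

We located the stability threshold of ACPD with exact local solvers, uniformly over the sparsity level. Unlike the safe value $\gamma K$ of CoCoA+, it does not vanish with the step size, and it grows like $\sqrt T$ when there are persistent stragglers. A larger $\sigma'$ restores linear convergence without an error buffer. For the best safe parameters, the filter costs a factor $1/\rho$ and group-wise communication costs a factor $\Gamma$ in the worst-case number of synchronizations. The threshold at a fixed, moderate $\rho$ remains open.

## Appendix

### Proof of Lemma 1

Let $\delta_a=\gamma\mathcal F(\Delta_a)$, so that
$$\langle\delta_a,\Delta_a-\tfrac12\delta_a\rangle=\gamma(1-\tfrac\gamma2)\tau_a^2 .$$
Suppose that worker $k$ reads $(v_k,w)$ for update $a$. Its next read is $(v_k+\delta_a,w^+)$, where $w^+=w+\delta_a+\sum_{b\in I(a)}\delta_b$ is the model after the round of $a$. Using the old minimizer $y=v_k+\Delta_a$ at the new point gives
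$$\psi_k(v_k+\delta_a,w^+)-\psi_k(v_k,w)\le\eta\langle w^+-w,\Delta_a\rangle-\eta\langle w^+,\delta_a\rangle-\gamma(1-\tfrac\gamma2)\tau_a^2 .$$
In a round with update set $\Phi$, the term $\frac\eta2\|w\|^2$ changes by
$$\eta\sum_{a\in\Phi}\langle w^+,\delta_a\rangle-\frac\eta2\sum_{a,b\in\Phi}\langle\delta_a,\delta_b\rangle .$$
Sum over all updates and rounds. All workers read the same model at the start, and again at the end, so the total is the change in $\varphi$. The terms $\langle w^+,\delta_a\rangle$ cancel, and the change is at most
$$-\gamma(1-\eta)(1-\tfrac\gamma2)\|\tau\|^2+\eta\sum_a\sum_{b\in I(a)}\langle\delta_b,\Delta_{ab}\rangle .$$
Here $\Delta_{ab}=\Delta_a-\frac12\delta_a$ if $a$ and $b$ are in the same round, and $\Delta_{ab}=\Delta_a$ otherwise.

In both cases, each entry of $\Delta_{ab}$ is no larger in magnitude than the same entry of $\Delta_a$. So any $s$ entries of $\Delta_{ab}$ have norm at most $\tau_a$. Since $\delta_b$ is $s$-sparse, $\langle\delta_b,\Delta_{ab}\rangle\le\gamma\tau_a\tau_b$. ∎

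### Proof of Lemma 2

Let $n=Kd$, $G_k=\sigma'(M_k^{-1}-I)\succ0$ and $A_{[k]}=\sqrt{\lambda n}\,G_k^{-1/2}$. Choose $\lambda$ so that all columns have norm at most 1. For the loss $\frac12(t-\text{label})^2$, we get
$$g_k(y)=\tfrac12y^TG_ky-\langle b_k,y\rangle,$$
where $\sqrt{\lambda n}\,G_k^{-1/2}b_k$ is the label vector of worker $k$.

Set $v_k^*=-cv_k^0$ and $b_k=G_kv_k^*+\sum_jv_j^*$, with $c>0$ small enough that all labels lie in $[-1,1]$. Then $v^*$ minimizes $F$ and is a fixed point of (2). The map $\operatorname{prox}_{\eta g_k}$ is affine, with linear part $(I+\eta G_k)^{-1}=M_k$. This gives (5). ∎

### A Discrete Hilbert Transform

Let $h=-\frac12\mathbf 1\in\mathbb R^N$, so that $(S-I)h=e_0$.

**Lemma 4.** For even $N\ge4$, there are a number $\Lambda>0$ and a real matrix $H$ that commutes with $S$, such that $H^T=-H$, $H^2=-I$, and $\chi=Hh/\Lambda$ satisfies
$$1=\chi_0>\chi_1\ge\dots\ge\chi_{N-1}=-1 .$$
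Moreover, $\Lambda\to\infty$ as $N\to\infty$.

*Proof.* The eigenvalues of $S$ are $e^{i\omega}$, with $\omega=\pm(2j-1)\pi/N$ and $1\le j\le N/2$. Let $H$ act on the corresponding eigenvectors as $i\operatorname{sgn}\omega$. It is real and has the stated algebraic properties. For $0<m<N$,
$$(He_0)_m=\frac2N\sum_{\omega>0}\sin m\omega=\frac{2\sin^2(m\pi/2)}{N\sin(m\pi/N)}\ge0,$$
and $(He_0)_0=0$. Put
$$\Lambda=(Hh)_0=\frac12\sum_m(He_0)_m\ \ge\ \frac1\pi\sum_{m<N,\ m\text{ odd}}\frac1m .$$
From $(S-I)\chi=He_0/\Lambda$, we get $\chi_{m-1}-\chi_m=(He_0)_m/\Lambda$. These differences are non-negative, the first is positive, and they sum to 2. ∎

### Proof of Lemma 3

We first obtain properties 1–3 with $\xi=1$, and then increase $\xi$. Constants in $O(\cdot)$ do not depend on $N$. We call the coordinates of $\mathbb R^N\otimes\mathbb R^{U_k}$ the *own* coordinates of worker $k$.

Given the numbers $\tau_a$, put
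$$u_k=\gamma\sum_{a\in U_k}\tau_af_a,\qquad \zeta_k=u_k-\eta\sum_ju_j .$$
For $\xi=1$ and $a\in U_k$, the main part of $z_a$ is
$$h\otimes\zeta_k+e_0\otimes\zeta_k^{<a}, \tag{6}$$
where $\zeta_k^{<a}$ is the restriction of $\zeta_k$ to the updates applied before the read for $a$. In particular, its entry at $e_m\otimes f_b$ is $\pm\frac12\zeta_k(b)$.

**Case $\sigma'\ne1$.**

*Step 1: the peak heights.* Let $\tau_a=\tau_k>0$ on $U_k$, with values that attain $\nu_0$. On $U_k$, the vector $\zeta_k$ equals $\beta_k=\gamma(1-\eta)\tau_k\ne0$. For $p\in(0,\frac12)$, define
$$\epsilon=\frac{p\gamma|1-\eta|}8,\qquad \vartheta=\frac\gamma2\big(1-p(1-\eta)\big),\qquad \omega=\frac{(1-\vartheta-\epsilon)(\sigma'-1)}{\nu_0}.$$
As $p\to0$, $\omega$ tends to $(1-\frac\gamma2)(\sigma'-1)/\nu_0$. This limit is less than 1 because $\sigma'<\underline\sigma$, and greater than $-1$ because $\nu_0\ge1$. Fix $p$ small enough that
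$$\vartheta>0,\qquad \vartheta+\epsilon<1,\qquad |\omega|\tau_k+p\eta\tau_j<\tau_k\quad\text{for all }j,k. \tag{7}$$
Let $r_k\in\mathbb R^U$ equal $(1-\vartheta-\epsilon)\tau_k$ on $U_k$ and $\omega\tau_k$ elsewhere. Then
$$\sum_k\langle r_k,\zeta_k\rangle=\gamma\|\tau\|^2\big[(1-\vartheta-\epsilon)(1-\eta)-\eta\omega\nu_0\big]=0 .$$
So the numbers $c_k=\langle r_k,\zeta_k\rangle/(\gamma^2\eta K)$ sum to zero.

*Step 2: the auxiliary part.* Put $X_k=\Lambda^{-1/2}(I+c_kH)$, and $t_a'=X_ke_0/q_k$ for $a\in U_k$. Also put
$$Z_k=\gamma\Big(X_k-\eta\sum_jX_j\Big)=\gamma\big(X_k-\eta K\Lambda^{-1/2}I\big).$$
Our operators will have the form
$$M_k=pI+\begin{pmatrix}\Lambda^{-1}H\otimes J_k+R_k+I\otimes\Theta_k&C_k^T\\ C_k&0\end{pmatrix}, \tag{8}$$
with $J_k$ skew-symmetric, $R_k$ symmetric and $\Theta_k$ diagonal. Each $M_k$ is then symmetric. Property 1 requires $C_kz_a=o_a$, where $o_a=v_a'+t_a'-pz_a'$ and $C_k$ acts on the main part.

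The rest of this step is valid for every $\xi\ge1$. Let $a^+$ be the next update of worker $k$. If $a$ is its last update, the vectors at $a^+$ are $\xi S$ times those at its first update. Then $o_{a^+}-o_a=Y_ae_0$, where
$$Y_a=Y_a^0+\mathbb 1[a\text{ is last}]\,\frac{(\xi S-I)X_k}{q_k},$$
$$Y_a^0=\frac{\gamma(1-p)X_k}{q_k}+\gamma p\eta\sum_{b\in\{a\}\cup I(a)}\frac{X_{k(b)}}{q_{k(b)}} .$$
Define $C_k(x\otimes f_a)=Y_ax/\beta_k$ for $a\in U_k$, and let $C_k$ vanish on the other coordinates.

From $a$ to $a^+$, the own part of $z$ changes by $\beta_kE_a$. So the vector $C_kz_a-o_a$ does not change. Going once through $U_k$ shows that it equals $\xi S$ times itself. Since $\xi S-I$ is invertible, it is zero. This proves property 1.

*Step 3: producing the peak.* Let $\xi=1$. In Euclidean norm, $z_a'=Z_kh+O(\Lambda^{-1/2})$. Also $\|Y_b\|=O(\Lambda^{-1/2})$ and $\|(S-I)^Th\|=1$. Therefore, for $a,b\in U_k$,
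$$Y_b^Tz_a'=(Y_b^0)^TZ_kh+O(1/\Lambda).$$
Since $H^2=-I$, we can write $(Y_b^0)^TZ_k=\Lambda^{-1}(x_bI+y_bH)$, with scalars $x_b,y_b$ that do not depend on $N$. The entries of $h$ are bounded, so entrywise
$$C_k^Tz_a'=\chi\otimes\tilde r_k+O(1/\Lambda),\qquad \tilde r_k=\sum_{b\in U_k}\frac{y_b}{\beta_k}f_b .$$

The partition property of Section III-A gives $\sum_{b\in U_k}Y_b^0=\gamma X_k-pZ_k$. Both $X_k^TX_k$ and $Z_k^TZ_k$ are multiples of $I$. So the coefficient of $H$ in $\Lambda(\gamma X_k-pZ_k)^TZ_k$ is $\gamma^2\eta Kc_k$. Hence
$$\langle\tilde r_k,\zeta_k\rangle=\sum_{b\in U_k}y_b=\gamma^2\eta Kc_k=\langle r_k,\zeta_k\rangle .$$
It follows that the skew-symmetric matrix
$$J_k=\frac{(r_k-\tilde r_k)\zeta_k^T-\zeta_k(r_k-\tilde r_k)^T}{\|\zeta_k\|^2}$$
maps $\zeta_k$ to $r_k-\tilde r_k$. It does not depend on $N$. By (6), entrywise,
$$(\Lambda^{-1}H\otimes J_k)z_a+C_k^Tz_a'=\chi\otimes r_k+O(1/\Lambda). \tag{9}$$

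*Step 4: singling out $E_a$.* Define an orthogonal map $W$ on the own coordinates as follows. If $a$ is not last in $U_k$, then $W(x\otimes f_a)=x\otimes f_{a^+}$. If $a$ is last, then $W(x\otimes f_a)=Sx\otimes f_b$, where $b$ is first in $U_k$.

Applying $W-I$ to the own part of $z_a$ gives $\beta_kE_a$. For the first update this is the identity $(S-I)h=e_0$, and it follows for later updates by induction. Define
$$R_k=\frac{\epsilon\tau_k}{\beta_k}(W+W^T-2I)=\frac{\epsilon\tau_k}{\beta_k}(I-W^T)(W-I)$$
on the own coordinates, and $R_k=0$ elsewhere. Then $\|R_k\|\le p/2$ and $R_kz_a=\epsilon\tau_k(E_a-W^TE_a)$.

The own entries of $pz_a-v_a$ are $\pm\vartheta\tau_k$. Its component along $E_a$ is $+\vartheta\tau_k$, and its component along the signed coordinate vector $W^TE_a$ is $-\vartheta\tau_k$. Since $\chi_0=(S\chi)_0=1$, the component of $\chi\otimes r_k$ along each of these two vectors is $(1-\vartheta-\epsilon)\tau_k$.

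Take $\Theta_k=0$ for the moment. By (9), the main entries of $\Delta_a$ are as follows, up to $O(1/\Lambda)$.

| Position | Value |
|---|---|
| along $E_a$ | $\tau_k$ |
| along $W^TE_a$ | $(1-2\vartheta-2\epsilon)\tau_k$ |
| other own coordinates | magnitude at most $(1-\epsilon)\tau_k$ |
| coordinates of worker $j\ne k$ | magnitude at most $\lvert\omega\rvert\tau_k+p\eta\tau_j$ |

By (7), the last three rows are smaller than $\tau_k$ in magnitude, by a margin that does not depend on $N$.

*Step 5: exactness and growth.* The term $I\otimes\Theta_k$ adds $\Theta_k(a,a)\langle z_a,E_a\rangle=-\frac12\beta_k\Theta_k(a,a)$ to the entry of $\Delta_a$ at $E_a$. For each $a\in U_k$, choose $\Theta_k(a,a)=O(1/\Lambda)$ to make this entry exactly $\tau_k$. Set the other diagonal entries to zero. This gives property 2.

For large $N$, property 3 holds. Moreover, $\|M_k-pI\|\le p/2+O(\Lambda^{-1/2})$, so $0\prec M_k\prec I$. All blocks of (8) commute with $S$.

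Now fix $N$, $J_k$ and $R_k$. For $\xi$ near 1, define $C_k$ by Step 2 and $\Theta_k$ by property 2. Both depend continuously on $\xi$, because $\langle z_a,E_a\rangle\ne0$. Properties 1 and 2 remain exact, and all strict inequalities persist for some $\xi>1$.

**Case $\sigma'=1$.**

Here $z_a$ vanishes on the own coordinates. Take $t_a'=0$. Let $r_k=r\sum_{b\in U_k}\tau_bf_b$ for a scalar $r$, and put
$$J_k=\frac{r_k\zeta_k^T-\zeta_kr_k^T}{\|\zeta_k\|^2},\qquad M_k=\tfrac12I+\big((\Lambda^{-1}H\otimes J_k)\oplus0\big).$$
Property 1 is immediate. Begin with $\xi=1$, all $\tau_b=1$ and $r=1-\frac\gamma2$. Fix $N$ so large that $0\prec M_k\prec I$.

Let $\theta_a=\|\zeta_k^{<a}\|^2/\|\zeta_k\|^2$. We have $\theta_a<1$, because the updates of the last round have not been applied at the read for $a$. By (6) and $He_0/\Lambda=S\chi-\chi$, the main part of $\Delta_a$ is
$$\tfrac12z_a-v_a+\big((1-\theta_a)\chi+\theta_aS\chi\big)\otimes r_k .$$
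Its entries are as follows.

- On the coordinates of other workers, they have magnitude $\gamma/4$.
- On own coordinates with $m\ge1$, they lie in $[\gamma-1,1)$, by Lemma 4.
- At $E_b$, for $b\in U_k$ before $a$, they equal $1-\gamma$.
- At $E_b$, for $b\in U_k$ equal to or after $a$, they equal 1.

Now take $\xi$ slightly larger than 1, and perturb the $\tau_b$ so that they decrease strictly along each $U_k$. With $h_\xi=(\xi S-I)^{-1}e_0$, set
$$r=\frac{\Lambda\,(1+\gamma(h_\xi)_0)}{(Hh_\xi)_0},$$
which equals $1-\frac\gamma2$ at $\xi=1$. Since $(He_0)_0=0$, the entries in the last item become exactly $\tau_b$, and $\tau_a$ is the strict maximum among them. By continuity, all other entries stay smaller than $\tau_a$ in magnitude, and $0\prec M_k\prec I$ still holds. This proves properties 2 and 3. ∎
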